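\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Concavity and sharp global bounds for the log-discrepancy function of generalized Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoising with a generalized Gaussian mixture prior requires the discrepancy function, that is, the negative log-density of a generalized Gaussian variable observed in Gaussian noise. Deledalle, Parameswaran and Nguyen showed that this function, once its minimum is subtracted, has two straight asymptotes in log-log coordinates when the shape parameter satisfies $\frac23<\nu<2$. They joined the asymptotes with a softplus function. We replace these limits by inequalities that hold at every point, for every signal-to-noise ratio and for all $0<\nu<2$. We prove that the log-log graph is strictly concave, and that it lies above the softplus approximation of width $h$ if and only if $h\ge\max(1,2/\nu-1)$. This gives the exact order of convergence at infinity. For $1\le\nu<2$, the asymptotes alone are accurate within a factor $2$. We find the best factor for each $\frac75\le\nu<2$, and its asymptotic behavior as $\nu\to0$. Finally, $N$ rectified linear units achieve a relative error $O(N^{-2})$, with an explicit constant that does not depend on the signal-to-noise ratio.
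\end{abstract}

\noindent\textbf{Key words.} Generalized Gaussian distribution, Patch priors, Gaussian convolution, Maximum principle.

\noindent\textbf{AMS subject classifications.} 60E15, 35B50, 41A25, 94A08

\section{Introduction}

Many image restoration methods rest on a statistical model of small patches. The Expected Patch Log-Likelihood algorithm of Zoran and Weiss \cite{ZW} uses a mixture of Gaussians. Deledalle, Parameswaran and Nguyen \cite{DPN} obtained a better fit with a mixture of generalized Gaussian distributions (GGDs), in which each direction has its own scale $\lambda$ and shape $\nu$. The cost appears when a noisy patch is assigned to a component. For every patch, component and direction, one must evaluate the convolution of a GGD with the Gaussian law of the noise. The negative logarithm of this convolution is called the discrepancy function.

This convolution has been studied through Fox-H functions and fitted GGDs \cite{SA}. Its behavior at infinity belongs to the general theory of tails of sums, which covers logarithmic asymptotics \cite{Ber}, sharp asymptotics for light tails \cite{BKR,AHLT}, and heavy tails \cite{FKZ}. In \cite[Theorems 3 and 4]{DPN}, the logarithm of the centered discrepancy is shown to be asymptotically affine in $\log x$. The slope is $2$ at the origin and, if $\frac23<\nu<2$, it is $\nu$ at infinity. The algorithm of \cite{DPN} interpolates between these two lines. It relies on two further properties that are supported there by numerical evidence only: the second asymptote persists for $\nu\le\frac23$, and the curve is concave.

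These limit theorems fix $\lambda$ and let $x$ tend to $0$ or to $\infty$. They do not bound the error between the two regimes. Nor do they describe its dependence on the signal-to-noise ratio (SNR), which ranges over six orders of magnitude in \cite{DPN}.

\paragraph{Contributions.}
We prove global versions of these theorems for all $0<\nu<2$. Theorem~\ref{thm:concave} establishes both properties left unproved in \cite{DPN}. Of the two, the extension to $\nu\le\frac23$ is elementary, and the substance lies in the concavity. Theorem~\ref{thm:sandwich} encloses the curve between the two approximations proposed in \cite{DPN}, with a softplus width that is optimal for every $\lambda$ and $\nu$. Theorem~\ref{thm:constant} bounds the worst error of the asymptotes over all $x$ and all SNRs, and determines it for $\nu\ge\frac75$ and as $\nu\to0$. Theorem~\ref{thm:relu} provides approximations of any prescribed accuracy, whose size does not depend on the SNR.

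\paragraph{Potential impacts beyond generalized Gaussian priors.}
The concavity comes from a general fact: Gaussian convolution preserves a class of potentials that are concave in log-log coordinates (Proposition~\ref{prop:flow}). The class also contains the Student and Huber potentials. Other shape properties known to be preserved by the heat flow include log-concavity \cite{BL}, the $F$-concavities and $F$-convexities characterized in \cite{IST,IPS}, and the condition on even potentials behind the GHS inequality \cite{EMN,EN}. The property used here involves a logarithmic change of the space variable and a normalization at the mode, and we have not found it in the literature. Our method is to apply the maximum principle to expressions in the derivatives of the logarithm of a solution. This method is classical, see for instance \cite{LY}.

\paragraph{Organization.}
Section~\ref{sec:back} recalls the setting of \cite{DPN}. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} discusses what remains open. All proofs are in the appendices.

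\section{Background}\label{sec:back}

\subsection{Discrepancy and log-discrepancy functions}

The centered GGD with standard deviation $\lambda>0$ and shape $\nu>0$ has a density proportional to $e^{-V}$, where
\[
V(x)=\left(\frac{|x|}{\lambda_\nu}\right)^{\nu}
\quad\text{and}\quad
\lambda_\nu=\lambda\sqrt{\frac{\Gamma(1/\nu)}{\Gamma(3/\nu)}}~.
\]
The discrepancy function $f^\nu_{\sigma,\lambda}$ is the negative logarithm of the convolution of this density with $\mathcal N(0,\sigma^2)$. A change of variable gives $f^\nu_{\sigma,\lambda}(x)=\log\sigma+f^\nu_{1,\lambda/\sigma}(x/\sigma)$. We therefore take $\sigma=1$, so that $\lambda$ is the SNR. With $Z$ a standard Gaussian variable, put
\[
F(x)=f^\nu_{1,\lambda}(x)-f^\nu_{1,\lambda}(0)
=-\log\frac{\EE\, e^{-V(x+Z)}}{\EE\, e^{-V(Z)}}~.
\]
This function is even. The \emph{log-discrepancy function} is $\varphi^\nu_\lambda(x)=\log F(x)$, for $x>0$. The second-order Taylor polynomial of $F$ at $0$ is
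\begin{equation}\label{eq:c}
A(x)=\frac{c\,x^2}{2}
\quad\text{where}\quad
c=F''(0)=1-\frac{\EE[Z^2e^{-V(Z)}]}{\EE\, e^{-V(Z)}}\in(0,1)~.
\end{equation}

\subsection{Asymptotes and rectifiers}

The two asymptotes found in \cite{DPN} are
\[
\log A(x)=2\log x+\beta_1
\quad\text{and}\quad
\log V(x)=\nu\log x+\beta_2~,
\]
with $\beta_1=\log(c/2)$ and $\beta_2=-\nu\log\lambda_\nu$. For $\nu<2$ they cross at a single point $x_\star>0$, and $A/V=(x/x_\star)^{2-\nu}$. In our notation, the \texttt{relu} and \texttt{softplus} approximations of \cite{DPN} are respectively
\[
\hat\varphi_0=\log\min(A,V)
\quad\text{and}\quad
\hat\varphi_h=-h\log\left(A^{-1/h}+V^{-1/h}\right),\quad h>0~.
\]
They satisfy
\begin{equation}\label{eq:softgap}
\hat\varphi_0(x)-\hat\varphi_h(x)=h\log\left(1+e^{-\frac{2-\nu}{h}|\log(x/x_\star)|}\right),
\end{equation}
so $\hat\varphi_h$ decreases with $h$. In \cite{DPN}, the width $h$ is fitted by least squares for each pair $(\lambda,\nu)$.

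\section{Discrepancy function: global analysis and approximations}\label{sec:main}

\subsection{Theoretical analysis}

We begin with a property of Gaussian convolution. Call a continuous even function $U$ \emph{admissible} if $U(0)=0$, if $U>0$ elsewhere, and if $\log U(x)$ is a concave function of $\log x$ with all its slopes in $[0,2]$.

\begin{prop}\label{prop:flow}
If $U$ is admissible, then for every $t>0$ so is
\[
x\mapsto-\log\frac{\EE\, e^{-U(x+\sqrt t Z)}}{\EE\, e^{-U(\sqrt t Z)}}~.
\]
\end{prop}
This is proved in Appendix~\ref{app:flow}. For $0<\nu\le2$ the potential $V$ is admissible. If $\nu=2$, then $F=A$ and the log-log graph is a line. For smaller $\nu$ we obtain the following description.

\begin{thm}\label{thm:concave}
Let $0<\nu<2$ and $\lambda>0$. Then $\varphi^\nu_\lambda$ is a strictly concave function of $\log x$, and its slope decreases from $2$ to $\nu$. It lies strictly below both asymptotes, and
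\[
\lim_{x\to0}\left[\varphi^\nu_\lambda(x)-2\log x-\beta_1\right]
=\lim_{x\to\infty}\left[\varphi^\nu_\lambda(x)-\nu\log x-\beta_2\right]=0~.
\]
\end{thm}
See Appendix~\ref{app:concave} for the proof.

\begin{rem}
Concavity fails for every $\nu>2$. Indeed, it would imply $F\le A$. But for $0<\epsilon<1$ we have $\EE\, e^{-V(x+Z)}\le e^{-V(\epsilon x)}+\PP(|Z|>(1-\epsilon)x)$, and so $\liminf_{x\to\infty}F(x)/x^2\ge\frac12>\frac c2$.
\end{rem}

Concavity does not limit how far the curve may fall below its asymptotes. Our main result does. Define
\[
h_\nu=\max\left(1,\frac{2-\nu}{\nu}\right)
\quad\text{and}\quad
\eta_\nu=\frac{2-\nu}{h_\nu}=\min(\nu,2-\nu)~.
\]

\begin{thm}\label{thm:sandwich}
Let $0<\nu<2$, $\lambda>0$ and $h>0$. The inequality $\hat\varphi_h\le\varphi^\nu_\lambda$ holds on all of $(0,\infty)$ if and only if $h\ge h_\nu$. In particular, for all $x>0$,
\begin{equation}\label{eq:main}
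0<\hat\varphi_0(x)-\varphi^\nu_\lambda(x)\le
h_\nu\log\left[1+\min\left(\frac{x}{x_\star},\frac{x_\star}{x}\right)^{\eta_\nu}\right].
\end{equation}
The order of this bound at infinity is exact:
\begin{equation}\label{eq:rate}
\liminf_{x\to\infty}\;x^{\eta_\nu}\left[\nu\log x+\beta_2-\varphi^\nu_\lambda(x)\right]>0~.
\end{equation}
\end{thm}
The proof, in Appendix~\ref{app:sandwich}, bounds the slope of the curve from below in terms of its distance to the right asymptote.

\begin{rem}
For $1\le\nu<2$, which includes the Laplacian prior, the bounds read
\[
\frac{AV}{A+V}\le F<\min(A,V)\quad\text{on }(0,\infty)~.
\]
\end{rem}

The SNR enters the right-hand side of \eqref{eq:main} only through $x_\star$. Hence the worst-case ratio
\[
C(\nu)=\sup_{\lambda>0}\;\sup_{x>0}\;\frac{\min(A(x),V(x))}{F(x)}
\]
is at most $2^{h_\nu}$. The next theorem sharpens this estimate.

\begin{thm}\label{thm:constant}
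The following statements hold.
\begin{itemize}
\item[(i)] $C(\nu)\le2$ for $1\le\nu<2$, and $C(\nu)\le2(1+2/\nu)^{1-\nu}$ for $0<\nu<1$.
\item[(ii)] Let $\frac75\le\nu<2$. For all $\lambda>0$ and $x>0$,
\begin{equation}\label{eq:moreau}
F(x)\ge\min_{u\in\RR}\left[\frac c2(x-u)^2+V(u)\right].
\end{equation}
Moreover,
\[
C(\nu)=\Big(\min_{0\le\rho\le1}\left[(1-\rho)^2+\rho^\nu\right]\Big)^{-1}.
\]
\item[(iii)] $C(\nu)\sim\dfrac{2}{\nu\log(1/\nu)}$ as $\nu\to0$.
\end{itemize}
\end{thm}
Appendix~\ref{app:constant} contains the proof.

\begin{rem}
By (ii), $C(3/2)\approx1.66$ and $C(\nu)\to2$ as $\nu\to2$. No factor smaller than $2$ is therefore valid on the whole range $1\le\nu<2$. The value in (ii) is approached at low SNR, and the equivalent in (iii) at high SNR.
\end{rem}

\begin{rem}
The right-hand side of \eqref{eq:moreau} is the optimal value of the shrinkage problem of \cite{DPN} for the noise variance $1/c$. The inequality thus relates the classification and shrinkage steps of their algorithm.
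\end{rem}

\subsection{Numerical approximation}

Theorem~\ref{thm:sandwich} gives a guarantee for the softplus scheme. Any width $h>h_\nu$ has a larger residual than $h_\nu$ at every point, so the least-squares search can be restricted to $[0,h_\nu]$. For every $h$ in this interval, both $\hat\varphi_h$ and $\varphi^\nu_\lambda$ lie between $\hat\varphi_{h_\nu}$ and $\hat\varphi_0$. Hence $|\hat\varphi_h-\varphi^\nu_\lambda|$ is at most the right-hand side of \eqref{eq:main}.

Higher accuracy is obtained with several rectifiers $\texttt{relu}(z)=\max(z,0)$. On a bounded interval, a concave function with bounded slopes is approximated by $N$ tangents with error $O(N^{-2})$ \cite{BHR,Rote}. Theorems~\ref{thm:concave} and~\ref{thm:sandwich} let us do this on the whole line, uniformly in the SNR.

\begin{thm}\label{thm:relu}
Let $0<\nu<2$, $\lambda>0$ and $N\ge1$. There are knots $k_1<\dots<k_N$ and positive weights $\omega_j$ with sum $2-\nu$ such that
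\[
\hat\varphi^{(N)}(x)=2\log x+\beta_1-\sum_{j=1}^N\omega_j\,\textup{\texttt{relu}}(\log x-k_j)
\]
equals $\hat\varphi_0$ near $0$ and near $\infty$, and
\[
0\le\hat\varphi^{(N)}(x)-\varphi^\nu_\lambda(x)\le\frac{\pi^2h_\nu}{4N^2}
\quad\text{for all }x>0~.
\]
For fixed $\lambda$ and $\nu$, no choice of knots and weights achieves a uniform error $o(N^{-2})$.
\end{thm}
The construction is given in Appendix~\ref{app:relu}. The knots and weights depend only on $(\lambda,\nu)$ and $N$, so they can be computed offline. To approximate $F$ within $1\%$ at every point and at any SNR, $16$ units suffice when $\nu\ge1$. On the range $\nu\ge0.3$ used in \cite{DPN}, $38$ units suffice.

\section{Conclusions and Discussion}\label{sec:concl}

For every $0<\nu<2$, the two asymptotes of the log-discrepancy function control it everywhere, with bounds that do not depend on the SNR. The softplus width $h_\nu$ and the exponent $\eta_\nu$ at infinity are optimal.

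We have not determined $C(\nu)$ for fixed $\nu<\frac75$. The threshold $\frac75$ comes from an elementary estimate in Lemma~\ref{lem:L}, and we do not claim that it is the best one. Our results concern the accuracy of the discrepancy function. We have not measured the effect of the finer approximations on denoising performance.

\appendix

\section{Proof of Proposition \ref{prop:flow}}\label{app:flow}

Admissibility is invariant under rescaling of $x$, so it is enough to consider $t\le1$. For an admissible $U$, write
\[
m(x,t)=\EE\, e^{-U(x+\sqrt tZ)},\qquad
F(x,t)=-\log\frac{m(x,t)}{m(0,t)},\qquad c(t)=F_{xx}(0,t)~.
\]
Subscripts $x,y,s,t$ denote partial derivatives. For $U=V$ and $t=1$, we recover $F$ and $c$ of Section~\ref{sec:back}.

For $t>0$, the function $m$ is positive, even and real analytic in $x$. Let $n$ be the density of $\mathcal N(0,t)$, and let $\mu=-\mathrm d(e^{-U})$, a nonzero finite positive measure on $(0,\infty)$. For $x>0$,
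\[
m_x(x,t)=-\int[n(x-u)-n(x+u)]\,\mu(\mathrm du)<0,
\qquad
m_{xx}(0,t)=-\frac2t\int u\,n(u)\,\mu(\mathrm du)<0~.
\]
Hence $F$ is positive and increasing for $x>0$, and $c(t)>0$.

In all the appendices we use the variables
\[
y=\frac{x^2}2,\qquad s=\log y,\qquad \psi=\log F,\qquad p=\psi_s,\qquad w=\psi_{ss},\qquad r=\frac{c(t)\,y}{F}~.
\]
Admissibility of $F(\cdot,t)$ means that $0\le p\le1$ and $w\le0$.

Call an admissible $U$ \emph{regular} if it is smooth, if it is proportional to $x^2$ near $0$, and if each derivative of $e^{-U}$ is bounded.

\begin{lemma}\label{lem:pde}
Let $U$ be regular. Then $F$ is smooth in $(y,t)\in[0,\infty)\times[0,1]$. As $y\to0$, uniformly in $t$,
\begin{equation}\label{eq:origin}
\log F=\log y+O(1),\qquad p=1+O(y),\qquad w=O(y),\qquad r=1+O(y)~.
\end{equation}
Moreover,
\begin{align}
F_t&=yF_{yy}+\tfrac12F_y-yF_y^2-\tfrac12c(t)~,\label{eq:Ft}\\
y\psi_t&=w+p^2-\tfrac12p-p^2F-\tfrac12r~,\label{eq:psit}\\
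yp_t&=w_s+(2p-\tfrac32)w-p^2+\tfrac12p-F\left[2pw-p^2(1-p)\right]+\tfrac12pr~,\label{eq:pt}\\
yw_t&=w_{ss}+(2p-\tfrac52-2pF)w_s+Hw-G~,\label{eq:wt}
\end{align}
where
\begin{align*}
H&=2w(1-F)+2-4p+\tfrac12r+pF(4-5p)~,\\
G&=\tfrac12p(1-p)+\tfrac12(r-1)p^2+Fp^2(1-p)^2~.
\end{align*}
\end{lemma}

\begin{proof}
The function $m$ is smooth and positive on $\RR\times[0,1]$, and $m_t=\frac12m_{xx}$. The operator $\partial_y=x^{-1}\partial_x$ maps a smooth even function $g$ to the smooth even function $\int_0^1g''(ux)\dd u$. So $F$ is smooth in $(y,t)$ up to $y=0$. Since $c(t)>0$ on $[0,1]$, we have $F=yQ(y,t)$ with $Q$ smooth and positive. Now \eqref{eq:origin} follows from $p=1+yQ_y/Q$, $w=yp_y$ and $r=Q(0,t)/Q(y,t)$.

The heat equation gives $F_t=\frac12(F_{xx}-F_x^2-c(t))$, which is \eqref{eq:Ft}. Substituting $yF_y=pF$ and $y^2F_{yy}=F(w+p^2-p)$ gives \eqref{eq:psit}. Finally, $(\partial_s-1)(yg)=yg_s$ for any $g$, while $F_s=pF$ and $r_s=(1-p)r$. Applying $\partial_s-1$ to \eqref{eq:psit} gives \eqref{eq:pt}, and applying it again gives \eqref{eq:wt}.
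\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
Suppose first that $U$ is regular, and constant for large $|x|$. Then $m$ is a positive constant plus the Gaussian convolution of a nonnegative smooth function with compact support. This convolution and its $x$-derivatives decay faster than any power of $x$, uniformly in $t\in[0,1]$. Hence $F$ is bounded, and $F_{yy}$, $p$ and $w$ tend to $0$ uniformly as $y\to\infty$.

\emph{Step 1: $p\le1$ and $r\ge1$.} Put $\chi=F_{yy}$. At $t=0$, both $p$ and $F/y$ are nonnegative and nonincreasing. Their product is $F_y$, so $\chi\le0$ at $t=0$. Differentiating \eqref{eq:Ft} twice gives
\[
\chi_t=y\chi_{yy}+\left(\tfrac52-2yF_y\right)\chi_y-4F_y\chi-2y\chi^2~.
\]
Suppose that $\chi-\epsilon t$ is positive somewhere, for some $\epsilon>0$. It then attains a positive maximum at a point with $t>0$, where $\chi>0$ and $\chi_t\ge\epsilon$. If $y>0$ at this point, then $\chi_y=0$ and $\chi_{yy}\le0$. If $y=0$, then $\chi_y\le0$. Since $F_y\ge0$, the equation gives $\chi_t\le0$ in both cases, a contradiction. Thus $F$ is concave in $y$, and it vanishes at $y=0$. It follows that $0\le yF_y\le F\le c(t)y$, that is, $0\le p\le1$ and $r\ge1$. In particular, $G\ge0$.

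\emph{Step 2: $w\le0$.} By \eqref{eq:origin}, $H\to-\frac32$ uniformly as $y\to0$. For $y$ bounded away from $0$, the functions $w$, $p$, $F$ and $r/y=c(t)/F$ are bounded. So there is a constant $K$ such that $H<Ky$ on $(0,\infty)\times[0,1]$.

We know that $w\le0$ at $t=0$, and that $w\to0$ uniformly as $y\to0$ and as $y\to\infty$. If $w$ were positive somewhere, $e^{-Kt}w$ would attain a positive maximum at a point with $y>0$ and $t>0$. There $w_t\ge Kw$, $w_s=0$ and $w_{ss}\le0$. Equation \eqref{eq:wt} would give $Kyw\le Hw$, a contradiction.

\emph{Step 3: general $U$.} Let $\psi^0(s)=\log U(\sqrt{2e^s})$, which is concave with slopes in $[0,1]$. For an integer $j\ge1$, the function
\[
\min\{\psi^0(s),\;\psi^0(-j)+s+j,\;\psi^0(j)\}
\]
is concave. It equals $\psi^0$ on $[-j,j]$, has slope $1$ to the left of this interval, and is constant to the right. Convolve it with a smooth even probability density supported in $[-1/j,1/j]$. The result is the logarithm of a regular potential $U_j$ that is constant for large $|x|$, and $U_j\to U$ pointwise. By dominated convergence, the corresponding functions $F_j(\cdot,t)$ converge pointwise to $F(\cdot,t)$, which is positive away from $0$. Concavity and the bounds on the slopes pass to the limit.
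\end{proof}

\section{Proof of Theorem \ref{thm:concave}}\label{app:concave}

From now on $0<\nu<2$, and we write
\[
a=\frac\nu2,\qquad b=1-a,\qquad D=\log\frac VF,\qquad R=\log r~.
\]
For $U=V$ and $t=1$, the quantities $R=\log(A/F)$ and $D$ are the distances from the curve to its left and right asymptotes. Since $\log V$ is affine in $s$ with slope $a$,
\begin{equation}\label{eq:DR}
D_s=a-p\quad\text{and}\quad R_s=1-p~.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $U$ be admissible and equal to $V$ for large $|x|$. Then $D\to0$ as $x\to\infty$, uniformly in $t\in[0,1]$. For each $t$, the function $D$ is convex, nonincreasing and nonnegative in $s$. In particular, $p\ge a$, and $p\to a$ as $x\to\infty$.
\end{lemma}

\begin{proof}
For $0<\epsilon<1$, large $x$ and all $t\in[0,1]$,
\[
\PP(|Z|\le1)\,e^{-V(x+1)}\le m(x,t)\le e^{-V((1-\epsilon)x)}+2e^{-\epsilon^2x^2/2}~.
\]
Also $\PP(|Z|\le1)e^{-U(1)}\le m(0,t)\le1$. Since $\nu<2$ and $\epsilon$ is arbitrary, $F/V\to1$ uniformly. By Proposition~\ref{prop:flow}, $D$ is convex in $s$. A convex function that tends to $0$ at $+\infty$ is nonincreasing and nonnegative, and its slope tends to $0$.
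\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
Take $U=V$ and $t=1$. By Proposition~\ref{prop:flow}, $p$ is nonincreasing. As $x\to0$, Taylor's formula and $c>0$ give $p\to1$ and $R\to0$. As $x\to\infty$, Lemma~\ref{lem:tail} gives $p\to a$ and $D\to0$. The function $p$ is real analytic and not constant, so it is strictly decreasing and $a<p<1$. By \eqref{eq:DR}, $R>0$ and $D>0$. The slope of $\varphi^\nu_\lambda$ with respect to $\log x$ is $2p$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:sandwich}}\label{app:sandwich}

Given an affine function $L$ that is positive on $[a,1]$, define
\[
P(u)=\frac{u(1-u)}{L(u)}
\quad\text{and}\quad
\Lambda(\tau)=\int_a^\tau\frac{\mathrm du}{P(u)}\quad(a\le\tau<1),
\]
and put $\Lambda(1)=+\infty$. We call $L$ \emph{suitable} if $L(1)>b$ and if, for all $u\in[a,1]$ and with $q=u-a$,
\begin{gather}
L(u)\ge\max(a,b)-q~,\label{eq:L1}\\
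S(u):=(P'(u)-1)q^2+L(u)+q-b\left(a+\tfrac12\right)\ge0~.\label{eq:L2}
\end{gather}

\begin{lemma}\label{lem:compare}
Let $L$ be suitable. For $U=V$ and $t=1$, we have $D\le\Lambda(p)$ at every $x>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} Let $\ell(s)=\log V(\sqrt{2e^s})$. Convolve $\min\{\ell(s),\ell(-j)+s+j\}$ with a smooth even probability density supported in $[-1/j,1/j]$. The result is the logarithm of a regular potential $U_j$. It has $p=1$ for $s\le-j-1/j$, and it equals $V$ for $s\ge-j+1/j$. In Steps 2 and 3 we take $U=U_j$, with $j$ so large that $1/j\le2\min_{[a,1]}L$. By Proposition~\ref{prop:flow} and Lemma~\ref{lem:tail}, we have $a\le p\le1$, and hence $r\ge1$, for all $t\in[0,1]$. Set
\[
M=D-\Lambda(p)~,
\]
a continuous function with values in $[-\infty,\infty)$. We show that $M\le0$.

\emph{Step 2: boundary behavior.} Let $t=0$. Then $M=-\infty$ for $s\le-j-1/j$, and $M=0$ for $s\ge-j+1/j$. In between, \eqref{eq:DR} and the monotonicity of $p$ give
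\[
D\le\tfrac2j\,(p-a)\le4(p-a)\min_{[a,1]}L\le\Lambda(p)~.
\]
So $M\le0$ at $t=0$. As $y\to\infty$, we have $M\le D\to0$ uniformly in $t$. Finally, $\Lambda(\tau)=-L(1)\log(1-\tau)+O(1)$ on $[a,1)$. As $y\to0$, \eqref{eq:origin} therefore gives $M\le(L(1)-b)\log y+O(1)\to-\infty$, uniformly in $t$.

\emph{Step 3: interior maximum.} Suppose that $M-\epsilon t$ is positive somewhere, for some $\epsilon>0$. By Step 2, it attains its maximum at a point with $0<y<\infty$, $t>0$ and $p<1$. At this point $M_t\ge\epsilon$, $M_s=0$ and $M_{ss}\le0$. Write $q=p-a$, and evaluate $P$, $P'$ and $L$ at $p$. Since
\[
M_s=-q-\frac wP\quad\text{and}\quad M_{ss}=-w-\frac{w_s}{P}+\frac{P'w^2}{P^2}~,
\]
we obtain
\[
w=-qP\quad\text{and}\quad w_s+Pw\ge PP'q^2~.
\]
We now use \eqref{eq:psit}, \eqref{eq:pt} and $p(1-p)=PL$:
\begin{align*}
-PyM_t&=yp_t+Py\psi_t\\
&=(w_s+Pw)+P\left[L-\left(2p-\tfrac32\right)q+p^2-\tfrac12p-\tfrac12\right]\\
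&\qquad+\tfrac12(r-1)(p-P)+pPF\,(L+q-a)\\
&\ge P\,S(p)+\tfrac12(r-1)(p-P)+pPF\,(L+q-a)~.
\end{align*}
The last line holds because the square bracket equals $L-q^2+q-b(a+\frac12)$. By \eqref{eq:L1}, we have $L+q-a\ge0$. We also have $L\ge b-q=1-p$, so that $P\le p$. Together with \eqref{eq:L2}, this shows that all three terms are nonnegative. Hence $M_t\le0$, a contradiction.

\emph{Step 4: limit.} Fix $t=1$ and let $j\to\infty$. By dominated convergence, the concave functions $\psi$ associated with $U_j$ converge pointwise to the one associated with $V$. The limit is differentiable, so the derivatives $p$ converge too. The limiting value of $p$ lies in $(a,1)$ by Theorem~\ref{thm:concave}, and $\Lambda$ is continuous there. The inequality passes to the limit.
\end{proof}

\begin{lemma}\label{lem:L}
The function $L(u)=\max(a,b)+u-a$ is suitable for all $0<a<1$. The function $L(u)=2a-u$ is suitable for $\frac7{10}\le a<1$.
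\end{lemma}

\begin{proof}
In both cases, positivity, $L(1)>b$ and \eqref{eq:L1} are immediate. We check \eqref{eq:L2}, recalling that $0\le q\le b$.

Let $a\ge\frac12$ and $L=a+q=u$. Then $P'=-1$, and
\[
S=2q(1-q)+(a+1)\left(a-\tfrac12\right)\ge0~.
\]

Let $a<\frac12$ and $L=b+q$. Then $S=q\,[2-(1-P')q]+b(\frac12-a)$. Since $q/L\le\frac12$, $u(1-u)\le b$ and $L^2\ge4bq$,
\[
(1-P')q=q+\frac{(2u-1)q}{L}+\frac{u(1-u)q}{L^2}\le1+\frac12+\frac14<2~.
\]

Let $a\ge\frac7{10}$ and $L=a-q$. Then $L\ge\frac25$ and $q\le\frac3{10}$. Also $P'=(1-2u)/L+u(1-u)/L^2\ge-\frac52$. Therefore
\[
S=(P'-1)q^2+(a+1)\left(a-\tfrac12\right)\ge-\frac72\cdot\frac9{100}+\frac{17}{10}\cdot\frac15=\frac1{40}~.\qedhere
\]
\end{proof}

The optimality statements use an upper bound on $F$, which is a standard consequence of a Gaussian shift and Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Let $U=V$, $t=1$ and $d_0=-\log\EE\, e^{-V(Z)}>0$. For all real $x$ and $\delta$,
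\[
F(x)\le\frac{\delta^2}2+V\left(\sqrt{(x-\delta)^2+1}\right)-d_0~.
\]
\end{lemma}

\begin{proof}
We have $\EE\, e^{-V(x+Z)}=\EE\, e^{-V(x-\delta+Z)+\delta Z-\delta^2/2}\ge e^{-\EE V(x-\delta+Z)-\delta^2/2}$. Since $V$ is a concave function of the square of its argument, $\EE V(x-\delta+Z)\le V(\sqrt{(x-\delta)^2+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}]
Let $h=h_\nu=\max(1,b/a)$ and $L(u)=\max(a,b)+u-a$. Then $L(u)=ha+u-a\le hu$ on $[a,1]$. Lemmas~\ref{lem:compare} and~\ref{lem:L} give $D\le h\log\frac{b}{1-p}$, that is,
\[
1-p\le b\,(F/V)^{1/h}~.
\]
It follows that
\[
\partial_s\left[\Big(\frac yF\Big)^{1/h}-\Big(\frac yV\Big)^{1/h}\right]
=\frac1h\Big(\frac yF\Big)^{1/h}\left[1-p-b\Big(\frac FV\Big)^{1/h}\right]\le0~.
\]
The bracket on the left tends to $c^{-1/h}$ as $y\to0$. Since $A=cy$, we conclude that $F^{-1/h}\le A^{-1/h}+V^{-1/h}$. This is the inequality $\hat\varphi_{h_\nu}\le\varphi^\nu_\lambda$, and it extends to larger widths by monotonicity. With \eqref{eq:softgap} and Theorem~\ref{thm:concave}, it gives \eqref{eq:main}.

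We turn to \eqref{eq:rate}. As $x\to\infty$, we have $V(\sqrt{x^2+1})-V(x)\to0$, because $\nu<2$. If $\nu\le1$, Lemma~\ref{lem:jensen} with $\delta=0$ gives $V-F\ge d_0-o(1)$. If $\nu>1$, we take $\delta=V'(x)=o(x)$ and obtain
\[
V(x)-F(x)\ge V(x)-V(x-\delta)-\tfrac12\delta^2-o(1)=\left(\tfrac12+o(1)\right)V'(x)^2~.
\]
Now $D\ge(V-F)/V$. So, for large $x$, $D$ is at least a positive multiple of $x^{-\nu}$ in the first case and of $x^{\nu-2}$ in the second. This is \eqref{eq:rate}.

Finally, suppose that $\hat\varphi_h\le\varphi^\nu_\lambda$ for some $h>0$. Then $D=O(x^{-(2-\nu)/h})$ at infinity, by \eqref{eq:softgap}. Comparing with \eqref{eq:rate} gives $(2-\nu)/h\le\eta_\nu$, that is, $h\ge h_\nu$.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

Here $U=V$ and $t=1$. By definition, $\log C(\nu)$ is the supremum of $\min(R,D)$ over $x$ and $\lambda$.

\begin{lemma}\label{lem:alt}
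Let $L$ be suitable and $a<\tau<1$. At every $x>0$,
\[
D\le\Lambda(\tau)\qquad\text{or}\qquad R\le\Xi(\tau):=\int_\tau^1\frac{L(u)}{u(u-a)}\dd u~.
\]
In particular, $\log C(\nu)\le\max(\Lambda(\tau),\Xi(\tau))$.
\end{lemma}

\begin{proof}
The function $D$ decreases from $+\infty$ to $0$ with $D_s<0$, so we may use it as the variable. Let $\Pi:[0,\infty)\to[a,1)$ be the inverse of $\Lambda$. Lemma~\ref{lem:compare} states that $p\ge\Pi(D)$. Suppose that $D(x)>\Lambda(\tau)$. Since $R\to0$ as $x\to0$, \eqref{eq:DR} gives
\[
R(x)=\int_{D(x)}^\infty\frac{1-p}{p-a}\dd D
\le\int_{\Lambda(\tau)}^\infty\frac{1-\Pi(D)}{\Pi(D)-a}\dd D=\Xi(\tau)~,
\]
where the last step is the substitution $D=\Lambda(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
(i) For $\nu\ge1$, the bound follows from \eqref{eq:main}. For $\nu<1$, take $L(u)=1-2a+u$. Then
\begin{align*}
\Lambda(\tau)&=(1-2a)\log\frac\tau a+2b\log\frac b{1-\tau}~,\\
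\Xi(\tau)&=\frac ba\log\frac b{\tau-a}+\frac{1-2a}a\log\tau~.
\end{align*}
At $\tau=(1+a)/2$, we find $e^{\Lambda}=2(1+1/a)^{1-2a}$ and $e^{\Xi}=2(1+a)^{(1-2a)/a}$. The first is the larger, since $(1+a)^{1/a}\le e<1+1/a$. Lemma~\ref{lem:alt} gives the claim.

(ii) Take $L(u)=2a-u$. Then
\[
\Lambda(\tau)=2a\log\frac\tau a+(2a-1)\log\frac b{1-\tau}
\quad\text{and}\quad
\Xi(\tau)=\log\frac b{\tau-a}+2\log\tau~.
\]
Fix $x>0$, write $A=A(x)$ and $V=V(x)$, and let $E$ be the minimum in \eqref{eq:moreau}. It is attained at $u=\rho x$, where $\rho\in(0,1)$ solves $A(1-\rho)=aV\rho^{\nu-1}$. Hence
\[
E=A(1-\rho)^2+V\rho^\nu=V\rho^{\nu-1}(a+b\rho)=\frac Aa(1-\rho)(a+b\rho)~.
\]
Choose $\tau=a/(a+b\rho)$, so that $1-\tau=b\rho/(a+b\rho)$ and $\tau-a=ab(1-\rho)/(a+b\rho)$. Substitution gives $\Lambda(\tau)=\log(V/E)$ and $\Xi(\tau)=\log(A/E)$. Each alternative of Lemma~\ref{lem:alt} now says that $F\ge E$, which proves \eqref{eq:moreau}. Since $E\ge\min(A,V)[(1-\rho)^2+\rho^\nu]$, the upper bound on $C(\nu)$ follows.

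For the lower bound, let $\lambda\to0$. If $X$ follows the GGD, then $\EE X^2=\lambda^2$, and \eqref{eq:c} gives
\[
1-c=\frac{\EE[X^2e^{-X^2/2}]}{\EE\, e^{-X^2/2}}\le\frac{\lambda^2}{1-\lambda^2/2}\to0~.
\]
Let $x>0$ solve $V(x)=x^2/2$. Then $x\to\infty$, and $\min(A,V)=cx^2/2$ at this point. For any $\rho\in[0,1]$, Lemma~\ref{lem:jensen} with $\delta=(1-\rho)x$ gives
\[
F(x)\le\frac{x^2}2\left[(1-\rho)^2+(\rho^2+x^{-2})^{a}\right].
\]
In the limit we obtain $C(\nu)\ge[(1-\rho)^2+\rho^\nu]^{-1}$.

(iii) Take $L$ as in (i), fix $\epsilon>0$, and put $\tau=(1+\epsilon)/\log(1/a)$. As $a\to0$,
\begin{align*}
\Lambda(\tau)&=\log\frac\tau a+o(1)\sim\log\frac1a~,\\
\Xi(\tau)&\le\frac1{1-a/\tau}\int_\tau^1\frac{1+u}{u^2}\dd u\sim\frac{\log(1/a)}{1+\epsilon}~.
\end{align*}
So $\Lambda(\tau)$ is eventually the larger, and Lemma~\ref{lem:alt} gives $C(\nu)\le(1+\epsilon+o(1))/(a\log(1/a))$.

For the lower bound, first fix $\nu$ and let $\lambda\to\infty$, so that $\kappa=\lambda_\nu^{-\nu}\to0$. Put $\mu_\nu=\EE|Z|^\nu\le1$. By dominated convergence, for each fixed $x$,
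\[
\frac{F(x)}\kappa\to\EE|x+Z|^\nu-\mu_\nu\le(x^2+1)^a-\mu_\nu
\quad\text{and}\quad
\frac c\kappa\to\EE\left[(Z^2-1)|Z|^\nu\right]=\nu\mu_\nu~.
\]
Take $x^2=1/(a\mu_\nu)\ge1$. Then $A(x)/\kappa\to1$ and $V(x)/\kappa\ge1$, so
\[
C(\nu)\ge\left[\Big(1+\frac1{a\mu_\nu}\Big)^a-\mu_\nu\right]^{-1}.
\]
Since $\mu_\nu=2^a\Gamma(a+\frac12)/\sqrt\pi=1+O(a)$, the bracket is equivalent to $a\log(1/a)$ as $a\to0$. This matches the upper bound, and $a\log(1/a)\sim\frac\nu2\log(1/\nu)$.
\end{proof}

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}

Let $z=h_\nu^{-1}\log(A/V)$, an increasing affine function of $\log x$, and let $g(z)=R/h_\nu$. By Theorems~\ref{thm:concave} and~\ref{thm:sandwich}, $g$ is smooth and convex, its derivative $v=g'$ increases strictly from $0$ to $1$, and
\begin{equation}\label{eq:g}
\max(z,0)\le g(z)\le g_0(z):=\log(1+e^z)~.
\end{equation}
Write $v=\sin^2\theta$ with $0<\theta<\pi/2$.

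\begin{lemma}\label{lem:J}
We have $\int_\RR\sqrt{v(1-v)}\dd z\le\pi$.
\end{lemma}

\begin{proof}
The concave function $u\mapsto\sqrt{u(1-u)}$ lies below its tangent at $g_0'(z)=1/(1+e^{-z})$. This reads
\[
\sqrt{v(1-v)}\le\frac1{2\cosh(z/2)}-\sinh(z/2)\,(g-g_0)'~.
\]
The first term has integral $\pi$ over $\RR$. Integrating the second by parts on $[-T,T]$ gives $\frac12\int_{-T}^T\cosh(z/2)(g-g_0)\dd z\le0$, plus boundary terms. These vanish as $T\to\infty$, because $|g-g_0|\le e^{-|z|}$ by \eqref{eq:g}.
\end{proof}

\begin{lemma}\label{lem:trig}
Let $0\le\theta_-<\theta<\theta_+\le\pi/2$, $v=\sin^2\theta$ and $v_\pm=\sin^2\theta_\pm$. Then
\[
\frac{(v-v_-)(v_+-v)}{v_+-v_-}\le\frac{\theta_+-\theta_-}{2}\sqrt{v(1-v)}~.
\]
\end{lemma}

\begin{proof}
Put $\xi=\theta-\theta_-$ and $\zeta=\theta_+-\theta$. Then $v-v_-=\sin\xi\sin(2\theta-\xi)$ and $v_+-v=\sin\zeta\sin(2\theta+\zeta)$. Hence
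\begin{align*}
\sin2\theta\left(\frac1{v-v_-}+\frac1{v_+-v}\right)
&=\cot\xi+\cot\zeta+\cot(2\theta-\xi)-\cot(2\theta+\zeta)\\
&\ge\cot\xi+\cot\zeta+\xi+\zeta\ge\frac1\xi+\frac1\zeta\ge\frac4{\xi+\zeta}~.
\end{align*}
We used $\cot'\le-1$ on $(0,\pi)$, and $\cot u\ge(\cos u)/u\ge1/u-u/2$ on $(0,\pi/2]$. Since $\sin2\theta=2\sqrt{v(1-v)}$, taking reciprocals gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Let $J(z)=\int_{-\infty}^z\sqrt{v(1-v)}$. The function $2\theta+J$ is continuous and increasing, and its total increment is at most $2\pi$ by Lemma~\ref{lem:J}. Choose $-\infty=z_0<z_1<\dots<z_N=+\infty$ that divide this increment equally. On each cell $(z_{j-1},z_j)$, the increments of $\theta$ and $J$ satisfy $2\Delta\theta+\Delta J\le2\pi/N$. Hence $\Delta\theta\,\Delta J\le\pi^2/(2N^2)$.

Let $T_j$ be the tangent to $g$ at $z_j$, with $T_0(z)=0$ and $T_N(z)=z$. Fix a cell, and let $v_-$ and $v_+$ be the slopes of $T_{j-1}$ and $T_j$. For $z$ in the cell,
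\[
g(z)-T_{j-1}(z)=\int_{z_{j-1}}^z(v-v_-)
\quad\text{and}\quad
g(z)-T_j(z)=\int_z^{z_j}(v_+-v)~.
\]
By \eqref{eq:g}, these identities also hold when an endpoint is infinite. The smaller of the two quantities is at most their average with the respective weights $\frac{v_+-v(z)}{v_+-v_-}$ and $\frac{v(z)-v_-}{v_+-v_-}$. Using the monotonicity of $v$ and then Lemma~\ref{lem:trig}, we get
\[
0\le g(z)-\max_iT_i(z)\le\int_{z_{j-1}}^{z_j}\frac{(v-v_-)(v_+-v)}{v_+-v_-}
\le\frac{\Delta\theta\,\Delta J}2\le\frac{\pi^2}{4N^2}~.
\]
The function $\max_iT_i$ is convex and piecewise affine with $N$ knots. It equals $0$ near $-\infty$ and $z$ near $+\infty$. It is therefore a combination of $N$ rectifiers with positive weights of sum $1$. Since $h_\nu z=(2-\nu)\log(x/x_\star)$, the function $\hat\varphi^{(N)}=\log A-h_\nu\max_iT_i$ has the stated form and error.

For the last assertion, strict concavity provides an interval of values of $\log x$, of some length $l>0$, on which the second derivative of $\varphi^\nu_\lambda$ with respect to $\log x$ is at most some $-k<0$. Any $N$ knots leave an open subinterval of length $l/(N+1)$ without a knot. The approximation is affine there. Comparing the errors at the two endpoints and at the midpoint shows that the uniform error is at least $kl^2/(16(N+1)^2)$.
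\end{proof}

\begin{thebibliography}{99}

\bibitem{AHLT} S.~Asmussen, E.~Hashorva, P.~J.~Laub, and T.~Taimre, \emph{Tail asymptotics of light-tailed Weibull-like sums}, arXiv:1712.04070, 2017.

\bibitem{BKR} A.~A.~Balkema, C.~Kl\"uppelberg, and S.~I.~Resnick, \emph{Densities with Gaussian tails}, Proc. London Math. Soc., 66 (1993), pp.~568--588.

\bibitem{Ber} S.~M.~Berman, \emph{The tail of the convolution of densities and its application to a model of HIV-latency time}, Ann. Appl. Probab., 2 (1992), pp.~481--502.

\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal., 22 (1976), pp.~366--389.

\bibitem{BHR} R.~E.~Burkard, H.~W.~Hamacher, and G.~Rote, \emph{Sandwich approximation of univariate convex functions with an application to separable convex programming}, Naval Res. Logist., 38 (1991), pp.~911--924.

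\bibitem{DPN} C.-A.~Deledalle, S.~Parameswaran, and T.~Q.~Nguyen, \emph{Image denoising with generalized Gaussian mixture model patch priors}, SIAM J. Imaging Sci., 11 (2018), pp.~2568--2609; arXiv:1802.01458.

\bibitem{EMN} R.~S.~Ellis, J.~L.~Monroe, and C.~M.~Newman, \emph{The GHS and other correlation inequalities for a class of even ferromagnets}, Comm. Math. Phys., 46 (1976), pp.~167--182.

\bibitem{EN} R.~S.~Ellis and C.~M.~Newman, \emph{Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability}, Trans. Amer. Math. Soc., 237 (1978), pp.~83--99.

\bibitem{FKZ} S.~Foss, D.~Korshunov, and S.~Zachary, \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed., Springer, 2013.

\bibitem{IPS} K.~Ishige, T.~Petitt, and P.~Salani, \emph{Preservation of $F$-convexity under the heat flow}, arXiv:2603.10920, 2026.

\bibitem{IST} K.~Ishige, P.~Salani, and A.~Takatsu, \emph{Characterization of $F$-concavity preserved by the Dirichlet heat flow}, arXiv:2207.13449, 2022.

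\bibitem{LY} P.~Li and S.-T.~Yau, \emph{On the parabolic kernel of the Schr\"odinger operator}, Acta Math., 156 (1986), pp.~153--201.

\bibitem{Rote} G.~Rote, \emph{The convergence rate of the sandwich algorithm for approximating convex functions}, Computing, 48 (1992), pp.~337--361.

\bibitem{SA} H.~Soury and M.-S.~Alouini, \emph{New results on the sum of two generalized Gaussian random variables}, arXiv:1506.00228, 2015.

\bibitem{ZW} D.~Zoran and Y.~Weiss, \emph{From learning models of natural image patches to whole image restoration}, in Proc. IEEE International Conference on Computer Vision, 2011, pp.~479--486.

\end{thebibliography}
\end{document}
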